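\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of fixed-time stability for IQVIPs]{A short proof of finite-time and fixed-time stability for inverse quasi-variational inequality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Tran and Hai showed that two rescaled projection dynamical systems reach the solution of an inverse quasi-variational inequality problem in finite time and in fixed time, respectively. We derive both theorems from one inequality: along a trajectory, the norm of the residual decreases at least at a constant rate per unit of arc length. Integrating this inequality gives the solvability of the problem, the existence of global trajectories and the settling time together. No fixed-point theorem or Lyapunov criterion is needed. One condition on the parameters replaces the original two and follows from either of them. The resulting settling-time bound is attained in an example.}

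\medskip
\noindent{\bf [MSC Classification]} 47J20; 49J40; 34D20

\section{Introduction}

Let $\R^n$ carry its Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given $f:\R^n\to\R^n$ and $\Phi:\R^n\to2^{\R^n}$, the \emph{inverse quasi-variational inequality problem} (IQVIP) asks for $u^*\in\R^n$ with
\begin{equation}\label{iqvip}
f(u^*)\in\Phi(u^*)\quad\text{and}\quad\langle u^*,y-f(u^*)\rangle\ge0\quad\forall y\in\Phi(u^*).
\end{equation}
A constant $\Phi$ gives the inverse variational inequality problem. When the values of $\Phi$ are nonempty, closed and convex, the solutions of \eqref{iqvip} are the zeros of the \emph{residual}
\begin{equation}\label{res}
T(u)=f(u)-P_{\Phi(u)}(f(u)-\alpha u),\qquad\alpha>0,
\end{equation}
where $P$ is the metric projection.

Dey and Reich \cite{DR} proved unique solvability of \eqref{iqvip} by a contraction argument and established exponential stability of the flow of $-T$. Tran and Hai \cite{TH} rescaled this flow to obtain finite-time stability in the sense of \cite{BB} and fixed-time stability in the sense of \cite{Pol}. Their main result is the fixed-time theorem \cite[Theorem 4.2]{TH}.

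Its proof starts from the solution supplied by \cite{DR}. It then uses four estimates centred at $u^*$, a Lipschitz estimate for $T$, a well-posedness result of Garg et al.\ \cite{GBGB}, and the Lyapunov criteria of \cite{Pol,PPS} applied to $\frac12\|u-u^*\|^2$. The later papers \cite{T1,T2} on related systems also combine a quadratic Lyapunov function with two-sided bounds on the residual. The general theorem of Ozaslan and Jovanovi\'c \cite{OJ} takes exponential stability and a growth bound as input, and again calls on \cite{GBGB} and \cite{Pol}.

In this paper we show that $T$ is $m$-strongly monotone for an explicit $m>0$, and deduce that, at whatever speed a curve follows the direction $-T$,
\[
\frac{d}{dt}\|T(u)\|\le-m\|\dot u\|.
\]
This inequality does not mention $u^*$. It bounds both the length of a trajectory and its duration, and the endpoint must be a zero of $T$. Solvability and global existence therefore need no separate arguments. The speed is a function of $\|T(u)\|$, so there is also no need to convert between residual and distance. The whole proof of the main theorem consists of Lemma \ref{mono}, Lemma \ref{flow} and one integral.

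The ingredients have precedents. The squared residual was used as a Lyapunov function for smooth gradient flows by Garg and Panagou \cite{GP}. Closest to our argument is Garg's theorem \cite[Theorem 4]{G}, which does the same for continuously differentiable vector fields. It assumes an equilibrium and relies on \cite{GBGB,Pol}, and it does not apply to \eqref{res}, which is in general not differentiable. Decay of the residual along monotone flows is classical \cite{Br}, and bounding length by the decrease of a function is the idea behind Caristi's theorem \cite{Ca}. For a fixed constraint set, strong monotonicity of projection residuals is studied by Zhao and Li \cite{ZL} and, using firm nonexpansiveness, by Smith and Jalilzadeh \cite{SJ}. The exact settling-time integral of the scalar model appears in \cite{AL}. Our contribution is to combine these ideas into a short, complete proof for \eqref{iqvip}.

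The paper is arranged as follows.

Section \ref{prelim} fixes the definitions and proves the two lemmas.

Sections \ref{finite} and \ref{fixed} deduce the finite-time and the fixed-time theorem.

Section \ref{disc}, which is not needed for those theorems, applies the same idea to the forward-Euler scheme.

Section \ref{ex} shows that the bound is attained, and Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}

Besides the characterization \eqref{proj} of the projection, we use only two standard theorems. A locally Lipschitz vector field on an open set has a unique maximal solution through each point (Picard--Lindel\"of). A locally Lipschitz function of one variable is differentiable almost everywhere and is the integral of its derivative (Lebesgue).

\subsection{Notions from convex analysis}

A map $F$ is \emph{$\beta$-strongly monotone} if $\langle F(u)-F(v),u-v\rangle\ge\beta\|u-v\|^2$ for all $u,v$. For a nonempty closed convex set $C$,
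\begin{equation}\label{proj}
p=P_C(x)\iff p\in C\ \text{ and }\ \langle x-p,y-p\rangle\le0\quad\forall y\in C.
\end{equation}
Taking $C=\Phi(u)$, $x=f(u)-\alpha u$ and $p=f(u)$ shows that $u$ solves \eqref{iqvip} exactly when $T(u)=0$.

We also recall that the \emph{reflection} $R_C=2P_C-I$ is $1$-Lipschitz. Indeed, for $d=P_C(x)-P_C(y)$, adding two instances of \eqref{proj} gives $\|d\|^2\le\langle d,x-y\rangle$, which is the same as $\|2d-(x-y)\|\le\|x-y\|$.

\subsection{Stability of equilibrium points}

\begin{definition}
An equilibrium point $u^*$ of a dynamical system is \emph{Lyapunov stable} if solutions starting sufficiently near $u^*$ remain in any prescribed neighbourhood of $u^*$. It is \emph{globally finite-time stable} if, moreover, the solution from every $u_0$ reaches $u^*$. The first time $\tau(u_0)$ at which it does so is the \emph{settling time}. If also $\sup_{u_0}\tau(u_0)<\infty$, then $u^*$ is \emph{globally fixed-time stable}.
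\end{definition}

\subsection{The residual and its dynamical systems}

We work under the following assumption.

\medskip
\noindent{\bf (H)} The values of $\Phi$ are nonempty, closed and convex. The map $f$ is $L$-Lipschitz and $\beta$-strongly monotone. For some $\mu\ge0$,
\begin{equation}\label{mu}
\|P_{\Phi(u)}(w)-P_{\Phi(v)}(w)\|\le\mu\|u-v\|\quad\forall u,v,w\in\R^n.
\end{equation}
Finally, with $\delta=\sqrt{L^2+\alpha^2-2\alpha\beta}$,
\[
m:=\tfrac12(\alpha+\beta-\delta)-\mu>0.
\]

\begin{remark}\label{weaker}
In place of $m>0$, the theorems of \cite{TH} assume both $\delta+\mu<\alpha$ and $\delta+\mu<\beta$. Since $L\ge\beta$, we have $\delta\ge|\alpha-\beta|$, and hence
\begin{equation}\label{compare}
m\ge\max\{\alpha,\beta\}-\delta-\mu.
\end{equation}
So either of these two conditions implies $m>0$.
\end{remark}

\begin{lemma}\label{mono}
Under {\bf (H)}, the residual $T$ is $m$-strongly monotone and $\ell$-Lipschitz, where $\ell=\frac12(\alpha+L+\delta)+\mu$.
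\end{lemma}

\begin{proof}
Substituting $P=\frac12(I+R)$ in \eqref{res} gives
\[
2T=(f+\alpha I)-N,\qquad N(u)=R_{\Phi(u)}(f(u)-\alpha u).
\]
The map $f-\alpha I$ is $\delta$-Lipschitz, because
\[
\|f(u)-f(v)-\alpha(u-v)\|^2\le(L^2-2\alpha\beta+\alpha^2)\|u-v\|^2.
\]
The map $R_{\Phi(u)}(w)$ is $1$-Lipschitz in $w$ and, by \eqref{mu}, $2\mu$-Lipschitz in $u$. Thus $N$ is $(\delta+2\mu)$-Lipschitz. Since $f+\alpha I$ is $(\alpha+\beta)$-strongly monotone and $(\alpha+L)$-Lipschitz, both claims follow.
\end{proof}

Let $g:[0,\infty)\to[0,\infty)$ be continuous with $g(0)=0$, and positive and $C^1$ on $(0,\infty)$. Suppose that
\[
G(\rho):=\int_0^\rho\frac{ds}{g(s)}<\infty\qquad\text{for all }\rho>0.
\]
Both systems of \cite{TH} have the form
\begin{equation}\label{sys}
\dot u=-g(\|T(u)\|)\,\frac{T(u)}{\|T(u)\|},
\end{equation}
where the right-hand side is $0$ when $T(u)=0$.

\begin{lemma}\label{flow}
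Under {\bf (H)}, problem \eqref{iqvip} has a unique solution $u^*$, and \eqref{sys} has a unique $C^1$ solution on $[0,\infty)$ from every $u_0$. The point $u^*$ is globally finite-time stable, with
\begin{equation}\label{time}
\tau(u_0)\le\frac1m\,G(\|T(u_0)\|).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{mono}, $T$ has at most one zero, and the vector field in \eqref{sys} is locally Lipschitz on the nonempty open set $U=\{T\ne0\}$. Let $u:[0,\tau)\to U$ be the maximal solution in $U$ from $u_0\in U$. The functions $w=T(u)$ and $\rho=\|w\|>0$ are locally Lipschitz in $t$.

Strong monotonicity, applied to difference quotients, gives $\langle\dot w,\dot u\rangle\ge m\|\dot u\|^2$ almost everywhere. Since $w/\rho=-\dot u/\|\dot u\|$, we obtain
\begin{equation}\label{key}
\dot\rho=\frac{\langle\dot w,w\rangle}{\rho}=-\frac{\langle\dot w,\dot u\rangle}{\|\dot u\|}\le-m\|\dot u\|=-m\,g(\rho)\qquad\text{a.e.}
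\end{equation}
Integrating $\dot\rho\le-m\|\dot u\|$ and $\dot\rho/g(\rho)\le-m$ yields
\[
m\int_0^\tau\|\dot u\|\,dt\le\rho(0)\qquad\text{and}\qquad m\tau\le G(\rho(0)).
\]
So $\tau$ is finite and $u(t)$ has a limit $u^*$ as $t\uparrow\tau$. If $u^*$ were in $U$, the solution could be continued past $\tau$. Hence $T(u^*)=0$, and \eqref{time} holds. As $\|\dot u\|=g(\rho)\to0$, setting $u(t)=u^*$ for $t\ge\tau$ gives a $C^1$ solution on $[0,\infty)$.

Finally, $\|v(t)-u^*\|$ is nonincreasing along every solution $v$, because $\langle T(v),v-u^*\rangle\ge0$. This proves Lyapunov stability and shows that no solution leaves $u^*$. Together with uniqueness inside $U$, it gives uniqueness on $[0,\infty)$.
\end{proof}

\section{Finite-time stability analysis}\label{finite}

For $\sigma>0$ and $\gamma>2$, the first system of \cite{TH} is
\begin{equation}\label{fin}
\dot u=-\sigma\,\frac{T(u)}{\|T(u)\|^{\frac{\gamma-2}{\gamma-1}}}.
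\end{equation}
By Remark \ref{weaker}, the next result contains \cite[Theorem 3.2]{TH}.

\begin{theorem}\label{thfin}
Assume {\bf (H)}. The solution $u^*$ of \eqref{iqvip} is a globally finite-time stable equilibrium point of \eqref{fin}. With $r=\frac1{\gamma-1}$, $p=\frac{1+r}2\in(\frac12,1)$ and $K=2^p\sigma m\ell^{r-1}$,
\[
\tau(u_0)\le\frac{\|T(u_0)\|^{1-r}}{\sigma m(1-r)}\le\frac{\|u_0-u^*\|^{2(1-p)}}{2^{1-p}K(1-p)}.
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{flow} with $g(s)=\sigma s^r$, and use $\|T(u_0)\|\le\ell\|u_0-u^*\|$.
\end{proof}

\begin{remark}
The statement in \cite{TH} asserts this bound for some $K>0$. The value computed in its proof uses a lower bound for $\|T(u)\|$ where an upper bound is required, and should be replaced by a value such as the one above.
\end{remark}

\section{Fixed-time stability analysis}\label{fixed}

For $a_1,a_2>0$ and $0<r_1<1<r_2$, the second system of \cite{TH} is
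\begin{equation}\label{fix}
\dot u=-\psi(u)T(u),\qquad\psi(u)=a_1\|T(u)\|^{r_1-1}+a_2\|T(u)\|^{r_2-1},
\end{equation}
with $\psi(u)=0$ when $T(u)=0$. Put
\[
b_i=\frac{1+r_i}2,\qquad s_i=2^{b_i}a_im^{r_i}\qquad(i=1,2),
\]
so that $\frac12<b_1<1<b_2$. We come to the main theorem, which contains \cite[Theorem 4.2]{TH}.

\begin{theorem}\label{main}
Assume {\bf (H)}. Then \eqref{iqvip} has a unique solution $u^*$, and \eqref{fix} has a unique global $C^1$ solution from every $u_0$. The point $u^*$ is globally fixed-time stable, with
\[
\tau(u_0)\le\tau_{\max}:=\frac1m\int_0^\infty\frac{ds}{a_1s^{r_1}+a_2s^{r_2}}\le\frac1{s_1(1-b_1)}+\frac1{s_2(b_2-1)}.
\]
If $b_1=1-\frac1{2\xi}$ and $b_2=1+\frac1{2\xi}$ with $\xi>1$, then $\tau_{\max}=\pi\xi/\sqrt{s_1s_2}$.
\end{theorem}

\begin{proof}
Lemma \ref{flow} with $g(s)=a_1s^{r_1}+a_2s^{r_2}$ gives everything except the evaluation of $\tau_{\max}$. The substitution $s=m\sqrt{2v}$ gives
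\[
\tau_{\max}=\int_0^\infty\frac{dv}{s_1v^{b_1}+s_2v^{b_2}}\le\int_0^1\frac{dv}{s_1v^{b_1}}+\int_1^\infty\frac{dv}{s_2v^{b_2}},
\]
which is the stated bound. In the symmetric case, $z=v^{1/(2\xi)}$ turns the first integral into $2\xi\int_0^\infty(s_1+s_2z^2)^{-1}dz=\pi\xi/\sqrt{s_1s_2}$.
\end{proof}

\begin{remark}
Nothing is lost in the constants. With $\bar m=\beta-\delta-\mu>0$, the proof in \cite{TH} gives the same two bounds with
\[
\bar s_1=2^{b_1}a_1\bar m\,(L+\delta+\mu)^{r_1-1},\qquad\bar s_2=2^{b_2}a_2\bar m^{r_2}
\]
in place of $s_1,s_2$. We have $\bar m\le L+\delta+\mu$, and $\bar m\le m$ by \eqref{compare}. Hence $\bar s_i\le s_i$, and Theorem \ref{main} implies those bounds.
\end{remark}

\section{Consistent discretization}\label{disc}

In \cite[Theorem 5.3]{TH}, the forward-Euler scheme
\begin{equation}\label{euler}
u_{k+1}=u_k-\lambda\psi(u_k)T(u_k)
\end{equation}
is analysed through a theorem of \cite{GBGB} on differential inclusions. A discrete form of \eqref{key} gives a direct proof. Here $g(s)=a_1s^{r_1}+a_2s^{r_2}$, so $G$ is increasing and concave, with $G(\infty)=m\tau_{\max}$.

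\begin{theorem}\label{thdisc}
Assume {\bf (H)}. For every $u_0$ and $\eps>0$ there is $\lambda^*>0$ such that, for all $\lambda\in(0,\lambda^*]$ and $k\ge0$,
\[
\|u_k-u^*\|<\eps\qquad\text{or}\qquad G(m\|u_k-u^*\|)<m(\tau_{\max}-\lambda k).
\]
In particular, $\|u_k-u^*\|<\eps$ whenever $\lambda k\ge\tau_{\max}$.
\end{theorem}

\begin{proof}
Put $\rho_k=\|T(u_k)\|$, $\eta=m\eps/2$ and $M=\max\{\rho_0,2\eta\}$. Choose $c\in[\frac12,1)$ with $G(\rho_0)\le cm\tau_{\max}$. Then choose $\lambda^*>0$ with
\[
\ell^2\lambda^*g(s)\le2(1-c)ms\qquad\text{for }s\in[\eta,M].
\]
Step $k$ has length $\lambda g(\rho_k)$. If $\rho_k<\eta$, then $\rho_{k+1}<\eta+\ell\lambda g(\eta)\le2\eta$, because $m\le\ell$. If $\rho_k\in[\eta,M]$, Lemma \ref{mono} gives
\[
\rho_{k+1}^2\le\rho_k^2-2m\lambda g(\rho_k)\rho_k+\ell^2\lambda^2g(\rho_k)^2\le\big(\rho_k-cm\lambda g(\rho_k)\big)^2-\big(cm\lambda g(\rho_k)\big)^2.
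\]
The last expression equals $\rho_k^2-2cm\lambda g(\rho_k)\rho_k$. Since $2\rho_k\rho_{k+1}\le\rho_k^2+\rho_{k+1}^2$, it follows that $\rho_{k+1}\le\rho_k-cm\lambda g(\rho_k)$. By concavity, $G(\rho_{k+1})\le G(\rho_k)-cm\lambda$.

Thus $\rho_k$ never leaves $[0,M]$, and once below $2\eta$ it stays there. If $\|u_k-u^*\|\ge\eps$, then $\rho_k\ge m\|u_k-u^*\|\ge2\eta$, so every earlier step was of the second kind. Therefore
\[
0<G(m\|u_k-u^*\|)\le G(\rho_k)\le cm(\tau_{\max}-\lambda k)<m(\tau_{\max}-\lambda k).\qedhere
\]
\end{proof}

\begin{remark}
Let $r_1=1-2/\nu$ and $r_2=1+2/\nu$ with $\nu>2$. The substitutions in the proof of Theorem \ref{main} give
\[
\frac1mG(m\sqrt{2v})=\frac{\nu}{\sqrt{s_1s_2}}\arctan\Big(\sqrt{\tfrac{s_2}{s_1}}\,v^{1/\nu}\Big).
\]
For $0<\lambda k<\tau_{\max}$, the second alternative then reads
\[
\|u_k-u^*\|<\sqrt2\left(\sqrt{\frac{s_1}{s_2}}\tan\Big(\frac\pi2-\frac{\sqrt{s_1s_2}}\nu\lambda k\Big)\right)^{\nu/2},
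\]
which yields the estimate of \cite[Theorem 5.3]{TH}.
\end{remark}

\section{Illustration}\label{ex}

\begin{example}
Let $0<\mu<\beta=\alpha$, $f(u)=\beta u$ and $\Phi(u)=\{\mu u\}$. Then $L=\beta$, $\delta=0$ and $m=\beta-\mu$, so the hypotheses of \cite{TH} hold. Here $T(u)=mu$, and \eqref{key} is an equality. Hence \eqref{time} is an equality for every $u_0$, and $\sup_{u_0}\tau(u_0)=\tau_{\max}$ for \eqref{fix}. In the symmetric case, the bound obtained in \cite{TH} is larger by the factor $\big(\frac{\beta+\mu}{\beta-\mu}\big)^{(1-r_1)/2}$.
\end{example}

\begin{example}
Since $\delta^2=(\alpha-\beta)^2+L^2-\beta^2$, the condition $m>0$ is equivalent to
\[
\mu<\beta\qquad\text{and}\qquad4(\alpha-\mu)(\beta-\mu)>L^2-\beta^2.
\]
So if $\mu<\beta$, the theorems apply for every $L$ once $\alpha$ is large enough. By contrast, $\delta+\mu<\beta$ forces $L<\sqrt2\,\beta$.
\end{example}

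\section{Conclusion}\label{concl}

Both stability theorems of \cite{TH} follow from the strong monotonicity of the residual and inequality \eqref{key}. The argument uses monotonicity between arbitrary pairs of points, so it does not cover hypotheses imposed only at the solution, such as those of \cite{T2}. It uses completeness rather than compactness. Since Lipschitz curves in a Hilbert space are differentiable almost everywhere, the proofs hold unchanged in every nonzero real Hilbert space, a setting proposed for future work in \cite{TH}.

\end{document}
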